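# Lower Bounds on the Quality of Metropolized Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolized knockoff sampling (Metro) returns exact model-X knockoffs for any density, at a cost exponential in the treewidth $w$. We show that large treewidth also has a statistical cost, which remains when computation is free. For binary covariates, Metro with flip proposals changes, in expectation, at least $1/(2w+1)$ times as many coordinates as any valid knockoff. In the worst case, no sequential sampler whose kernels depend only on the current conditional distribution improves on this by more than a factor $O(\log w)$. The loss also occurs in standard models. On the Sherrington–Kirkpatrick model at any fixed temperature, and on dense Gaussian models with condition number arbitrarily close to one, multiple-try Metro with any fixed tuning has mean absolute correlation tending to one. Yet both models have uncorrelated knockoffs when the dependence is weak. Finally, take $p$ independent standard Gaussian covariates, and guide the default covariance-guided sampler by a sample covariance from $n\gg p$ draws. Its knockoffs are asymptotically trivial if $n\ll p^3$ and asymptotically uncorrelated if $n\gg p^3$.

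## 1 Introduction

Many scientific studies must decide which of a large number of measured variables matter for a response. The knockoff filter (Barber and Candès 2015; Candès et al. 2018) does this with false discovery rate control, by comparing each variable with a synthetic copy. The copies must satisfy an exchangeability condition for the method to be valid, and they must differ from the originals for it to have power.

Bates, Candès, Janson and Wang (2021) met the first requirement in full generality. Their sampler, Metro, visits the coordinates in turn and takes one Metropolis–Hastings step at each. It uses $O(p2^w)$ density evaluations on a graph of treewidth $w$, and they prove that exponential cost is in general unavoidable. Their evidence on the second requirement is numerical: on chains and grids, Metro is often close to a semidefinite programming (SDP) lower bound on the correlation between variables and knockoffs. This suggests that running time is the only obstacle to using Metro on more complex graphs. We show that there is a second obstacle.

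### 1.1 Our contribution

We ask how far the output of Metro can be from the best valid knockoffs.

1. **The worst case, up to a logarithm.** For binary covariates and a junction tree of width $w$, Metro with flip proposals is within a factor $2w+1$ of the largest possible expected number of changed coordinates. Every *local* sampler, meaning one whose kernel at each step is determined by the target distribution at that step, loses a factor $\Omega(w/\log w)$ on some model.

2. **Failure under weak, dense dependence.** On the Sherrington–Kirkpatrick (SK) model and its Gaussian analogue, multiple-try Metro with fixed tuning returns asymptotically trivial knockoffs. For weak interactions, the SDP bound is zero in both models and is attained by other samplers. For SK at high temperature we also determine the form that a continuous acceptance rule must have to avoid this failure.

3. **The cost of one rejection.** Under the default acceptance rule, a single rejection can freeze almost all later coordinates. As a result, Metro changes order $\sqrt p$ spins in the antiferromagnetic Curie–Weiss model. For standard Gaussian covariates, proposals guided by a sample covariance from $n\gg p$ draws have a threshold at $n\asymp p^3$.

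All our negative examples have growing treewidth, so they do not conflict with the experiments of Bates et al.

### 1.2 Related literature

Metro extends the Sequential Conditional Independent Pairs (SCIP) procedure of Candès et al. (2018). The closest antecedent of our results is a footnote in Appendix F.2 of Bates et al. It observes that an early rejection may rule out later proposals, and suggests multiplying all acceptance probabilities by some $\gamma<1$. Section 5 quantifies that observation, and Section 4 shows that no fixed $\gamma$ is a cure. We know of no earlier general bound on the quality of Metro relative to the best knockoffs.

Spector and Janson (2022) show that minimizing correlation can destroy power, and Li and Fithian (2021) identify designs on which fixed-X knockoffs must fail. Both effects come from strong correlations among the covariates, whereas our examples can have covariance equal or close to the identity.

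We borrow several tools. Lemma 1 is the group-invariance description of knockoffs (see Berti et al. 2023), which also underlies the query lower bound of Bates et al. Our benchmark sampler combines latent variable knockoffs (Gimenez et al. 2019; Berti et al. 2023) with the Hubbard–Stratonovich transform, as used by Martens and Sutskever (2010) and Bauerschmidt and Bodineau (2019). We claim no novelty for it. The proof of Lemma 2 uses a second moment argument in the style of Diaconis and Freedman (1984), and the standard comparison of a spin glass with its planted version.

## 2 Sequential knockoff samplers

### 2.1 Knockoff variables and their quality

A vector $\tilde X$ is a valid knockoff of $X\in\mathbb R^p$ if, for every $j$, exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$. Write
$$M=\tfrac12(X+\tilde X),\qquad \Delta_j=\tfrac12|X_j-\tilde X_j|,\qquad D=\{j:\Delta_j>0\}.$$
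Let $B_j=(M_j-\Delta_j,M_j+\Delta_j)$ be the $j$th pair in increasing order. We call $B=(B_1,\dots,B_p)$ the *box*. Its *vertices* are the points with coordinates $M_j\pm\Delta_j$.

**Lemma 1 (Uniformity on the box).** *For valid knockoffs, $X$ is uniform on the vertices of $B$, given $B$. In particular, a property of $(X,B)$ that holds almost surely also holds, almost surely, with $X$ replaced by any vertex of $B$.*

*Proof.* Swaps preserve the joint law, fix $B$, and act transitively on its vertices. ∎

Like Bates et al., we measure quality by the mean absolute correlation
$$\mathrm{MAC}=p^{-1}\sum_j|\mathrm{cor}(X_j,\tilde X_j)|.$$
Let $\mathrm{MAC}^*$ be its infimum over valid knockoffs. If all coordinates have variance at least one, then
$$1-\mathrm{MAC}\le 2\,\mathbb E\|\Delta\|^2/p. \tag{1}$$
For $\pm1$ variables, $\|\Delta\|^2=|D|$.

### 2.2 Local samplers

At step $j$, Metro draws a proposal $X_j^*$ and accepts or rejects it, using the target
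$$\pi_j=\mathcal L\big(X_j\mid X_{-j},\tilde X_{1:(j-1)},X^*_{1:(j-1)}\big).$$
The Metropolis–Hastings acceptance probability may be multiplied by $\gamma\in(0,1]$. The default is $\gamma=1$.

**Definition 1 (Local sampler).** A valid sequential sampler is *local* if the law of $(X_j^*,\tilde X_j)$, given $X$ and the earlier steps, is a function of $(j,X_j,\pi_j)$. This function may be chosen using the graph, mean and covariance of $X$, but no other information about its distribution.

The following samplers are local.

- **SCIP** draws $\tilde X_j=X_j^*$ from $\pi_j$. Bates et al. use it for Ising models.
- **Flip Metro**, for $\pm1$ variables, proposes $X_j^*=-X_j$.
- **Multiple-try Metro (MTM)** has candidates $X_j\pm t,\dots,X_j\pm\ell t$ and selects one with probability proportional to its target density. It accepts with probability $\gamma\min\{1,\Psi(X_j)/\Psi(X_j^*)\}$, where $\Psi(x)$ is the total target density of the candidates around $x$. On $\pm1$ variables, MTM either equals flip Metro or never moves.

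The covariance-guided proposals of Bates et al. are also local when the covariance is diagonal.

We will use the following consequence of the definition. It holds because $\pi_1,\dots,\pi_m$ all condition on $X_{(m+1):p}$.

> **(L)** Given $X_{(m+1):p}$, the first $m$ steps are a run of the same kernels on $\mathcal L(X_{1:m}\mid X_{(m+1):p})$. If this law is a product, the steps are independent and $\pi_j$ is its $j$th factor.

## 3 Knockoff quality and treewidth

In this section $X\in\{\pm1\}^p$, and $\mathrm{OPT}$ is the largest value of $\mathbb E|D|$ over valid knockoffs.

### 3.1 A guarantee for Metro

**Theorem 1 (Approximation ratio of Metro).** *Suppose the mass function of $X\in\{\pm1\}^p$ factors over a graph with a junction tree of width $w$. Run flip Metro in the junction tree order of Bates et al. Then*
$$\mathbb E|D|\ge \frac{\mathrm{OPT}}{2w+1/\gamma}.$$
*If $\mathbb EX=0$ and $\gamma=1/2$, then $1-\mathrm{MAC}\ge(1-\mathrm{MAC}^*)/(2w+2)$.*

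The linear dependence on $w$ is necessary. Let $p=w+1$ and let $X_{3:p}$ be uniform. If $\prod_{j\ge3}X_j=1$, take $X_1$ uniform and $X_2=1$. Otherwise take $X_2$ uniform and $X_1=1$. With $\gamma=1$, Metro flips whichever of the first two coordinates is uniform. Any further flip would put a vertex of the box outside the support, so $|D|=1$. On the other hand, it is valid to flip all of $X_{3:p}$ when $X_1=X_2=1$ and nothing otherwise. Hence $\mathrm{OPT}\ge(w-1)/2$.

### 3.2 Can a better kernel help?

A lazier kernel might avoid this example. The next result shows that every local sampler has a similar one, very close to the uniform distribution.

**Theorem 2 (Lower bound for all local samplers).** *There is a universal constant $C$ with the following property. For every $p\ge4$, $\epsilon\in(0,1)$ and local sampler on $\{\pm1\}^p$ with the complete graph, there is a distribution such that:*

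1. *it has mean zero and identity covariance, and is within total variation distance $p^{-2}$ of uniform;*
2. *$\mathrm{MAC}^*\le\epsilon+2/p$;*
3. *the sampler has $\mathbb E|D|\le C\epsilon^{-1}\log p$, and so $\mathrm{MAC}\ge1-2C\epsilon^{-1}(\log p)/p$.*

Here $w=p-1$. Taking $\epsilon=1/2$ and using (1), the sampler loses a factor $\Omega(w/\log w)$ against $\mathrm{OPT}$. Applying the theorem within independent blocks of size $w+1$ gives the same conclusion in arbitrarily large dimension. Thus, for binary covariates, Metro has the best worst-case ratio among local samplers up to a logarithm.

## 4 Dense models with weak dependence

The distribution in Theorem 2 is tailored to the sampler. We now turn to standard models. Fix $\beta>0$. Let $J$ be symmetric with zero diagonal and independent entries $\pm\beta/\sqrt p$ above the diagonal, with fair signs. We condition on $\|J\|\le3\beta$, an event whose probability tends to one. Consider
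$$\pi(dx)\propto \exp(x^\top Jx/2)\prod_j\rho(dx_j). \tag{2}$$
If $\rho$ is uniform on $\{\pm1\}$, this is the *SK model*. If $\rho=N(0,1)$ and $\beta<1/3$, it is the *Gaussian model* $N(0,(I-J)^{-1})$. Coordinates are visited in the order $1,\dots,p$, and the MAC is computed given $J$.

### 4.1 Good knockoffs exist

In the Gaussian model with $\beta\le1/9$, the covariance satisfies $2\Sigma\succeq\mathrm{diag}(\Sigma)$. The Gaussian knockoffs of Candès et al. then achieve $\mathrm{MAC}=0$. For spins we use the following benchmark.

**Proposition 1 (Latent Gaussian knockoffs).** *Let $\pi(x)\propto\exp(x^\top Ax/2)$ on $\{\pm1\}^p$, with $0\preceq A\preceq\lambda I$. Draw $Z\sim N(AX,A)$, and flip each $X_j$ independently with probability $\gamma_j\min(1,e^{-2X_jZ_j})$, where $\gamma_j\in(0,1]$. These knockoffs are valid. With all $\gamma_j=1/2$, they have $\mathrm{MAC}\le\tanh\sqrt{\lambda^2+\lambda}$. If $\lambda<1$ and $\max_jA_{jj}\le(1-\lambda)/4$, suitable constants $\gamma_j$ give $\mathrm{MAC}=0$.*

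For SK, take $A=J+3\beta I$. Then $\mathrm{MAC}^*$ is bounded away from one for every $\beta$, and equals zero for $\beta\le1/18$. After preprocessing, each draw costs $O(p^2)$.

### 4.2 Metro does not find them

**Theorem 3 (Asymptotically trivial knockoffs).** *In each of the following cases, $\mathrm{MAC}\to1$ in probability over $J$ as $p\to\infty$:*

- *(a) the SK model with any fixed $\beta>0$, and flip Metro with any fixed $\gamma\in(0,1]$;*
- *(b) the SK model with fixed $\beta\in(0,1)$, and SCIP;*
- *(c) the Gaussian model with fixed $\beta\in(0,1/3)$, and MTM with any fixed $\ell$, $t$ and $\gamma$.*

Part (c) includes the tuning recommended by Bates et al., which here is $\ell=4$ and $t=1.5$.

The reason is as follows. Each early decision depends on a local field, which is a sum of many small contributions from the later coordinates. If a positive fraction of those coordinates move, Lemma 1 makes the field nearly Gaussian given the box. The law of the field given the early decision must then be a Gaussian convolution, so its density is analytic. The minimum in the Metropolis rule creates a corner in that density, which is a contradiction.

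To state this precisely, let $\rho_h(dx)\propto e^{hx}\rho(dx)$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Call a local sampler *continuous* if it uses the same kernel for all $j$ and $p$, and the law of $(X_j,X_j^*,\tilde X_j)$ is a total variation continuous function of the target at each $\rho_h$. Only targets that are absolutely continuous with respect to $\rho$ are considered. Let $Q_h$ be the law of $B_j$ when the target is $\rho_h$.

**Lemma 2 (Gaussian convolution condition).** *Suppose that for a continuous local sampler in model (2), the MAC does not tend to one in probability. Then there are $\sigma>0$, a random pair $(B_0,U)\in\mathbb R^2\times\mathbb R$, and an independent $G\sim N(0,1)$ such that $H=U+\sigma G$ satisfies*
$$\mathcal L(B_0\mid H)=Q_H.$$
*In the SK model with $\beta<1$, $H$ can be taken to have density $e^{-\beta^2/2}\cosh(h)\varphi_\beta(h)$.*

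### 4.3 Which acceptance rules could work?

A kernel on $\{\pm1\}$ that is reversible for $\rho_h$ flips $x$ with probability $a(h)e^{-xh}$, where $0\le a(h)\le e^{-|h|}$. Each such *rule* $a$ defines a local sampler, which is valid by Theorem 1 of Bates et al. Flip Metro has $a(h)=\gamma e^{-|h|}$, and SCIP has $a(h)=1/(2\cosh h)$.

**Proposition 2 (Noise is necessary).** *In the SK model with $\beta\in(0,1)$, a continuous rule $a$ gives $\mathrm{MAC}\to1$ in probability unless*
$$a(h)=e^{-c/2}\,\mathbb E\,a_0(h+\sqrt c\,G),\qquad G\sim N(0,1), \tag{3}$$
*for some $c>0$ and some rule $a_0$.*

By a Gaussian change of measure, (3) amounts to applying $a_0$ at the noisy field $h+cx+\sqrt c\,G$. When $a_0$ is the Metropolis rule, this is the penalty method of Ceperley and Dewing (1999), which was devised for energies that can only be estimated. In our setting, noise is required even when the energy is known exactly. Proposition 1 uses noise of this kind, correlated across coordinates.

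## 5 The cost of a single rejection

When $\gamma=1$, a rejection certifies an inequality, and by Lemma 1 the whole box must satisfy it.

**Lemma 3 (First rejection).** *Let $X$ take values in a product of two-point sets, the $j$th of half-width $\delta_j>0$. Let its mass be proportional to $r(x)=\exp(x^\top Kx/2)$, with $K$ symmetric. Run Metro with $\gamma=1$, always proposing the other value. Let $T$ be the first rejected step, with $T=\infty$ if there is none. Then*
$$\mathbb P(T>m\mid X)=\min_z r(z,X_{(m+1):p})\big/r(X), \tag{4}$$
*where $z$ ranges over all values of the first $m$ coordinates. Almost surely on $\{T<\infty\}$,*
$$\sum_{k>T}|K_{Tk}|\Delta_k\le\sum_{k<T}|K_{Tk}|\Delta_k+|(KM)_T|+|K_{TT}|\delta_T. \tag{5}$$

### 5.1 A model on which Metro is fast

The antiferromagnetic Curie–Weiss model has
$$\pi(x)\propto\exp\Big\{-\frac{\beta}{2p}\Big(\sum_jx_j\Big)^2\Big\},\qquad x\in\{\pm1\}^p.$$
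Metro runs in time $O(p^2)$ here, because every mass function it needs depends on the unvisited spins only through their sum. Proposition 1, with $A=\beta(I-\mathbf 1\mathbf 1^\top/p)$, gives $\mathrm{MAC}^*=0$ for $\beta\le1/5$.

**Corollary 1 (Curie–Weiss model).** *For every fixed $\beta>0$, flip Metro with $\gamma=1$ changes order $\sqrt p$ spins in this model. That is, both $|D|/\sqrt p$ and $\sqrt p/(1+|D|)$ are bounded in probability.*

### 5.2 Covariance-guided proposals

Covariance-guided Metro proposes the Gaussian knockoffs for a working covariance $\hat\Sigma$ and a vector $s$:
$$X^*\mid X\sim N\big((I-S\hat\Sigma^{-1})X,\ 2S-S\hat\Sigma^{-1}S\big),\qquad S=\mathrm{diag}(s). \tag{6}$$
The coordinates of $X^*$ are then accepted or rejected in turn. Bates et al. point out that $\hat\Sigma$ may be estimated from simulated data without harming validity. We determine how much data this takes in the simplest case.

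**Theorem 4 (A cubic threshold).** *Let $X\sim N(0,I_p)$, and let $\hat\Sigma$ be the uncentered sample covariance of $n$ further independent draws, where $p\to\infty$ and $n/p\to\infty$. Run covariance-guided Metro with $\gamma=1$ and the SDP choice $s_j=\hat\Sigma_{jj}$, which is feasible with probability tending to one. Then, in probability over $\hat\Sigma$,*
$$\mathrm{MAC}\to1\ \text{ if } n/p^3\to0,\qquad\qquad \mathrm{MAC}\to0\ \text{ if } n/p^3\to\infty.$$

When $p^2\ll n\ll p^3$, the law of $(X,X^*)$ is within $o(1)$ in total variation of that of two independent copies of $X$. In this range the proposals are nearly perfect knockoffs, and the Metropolis correction turns them into nearly trivial ones.

## 6 Discussion

A MAC near one has a direct cost in power. In a linear model with $N$ independent rows, coefficients $b_j$ and standard normal noise, swapping column $j$ with its knockoff changes the law of the data by Kullback–Leibler divergence $2Nb_j^2\,\mathbb E\Delta_j^2$. If this tends to zero, every antisymmetric statistic for variable $j$ is asymptotically as likely to be negative as positive.

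Our lower bounds concern local and covariance-guided kernels. Bates et al. show that every knockoff law has some sequential description, so good sequential kernels exist in all our examples. Theorem 2 shows that in general they must use more than the current target.

Several questions remain open. A logarithm separates Theorems 1 and 2. Theorem 3 gives no rate, and it does not cover rounded covariance-guided proposals on the SK model. We also do not know whether any rule of the form (3) succeeds when run sequentially, or whether quality deteriorates for the nearest-neighbor Ising model on a wide grid.

## References

- Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112.
- Barber, R. F. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Bates, S., Candès, E., Janson, L. and Wang, W. (2021). Metropolized knockoff sampling. *J. Amer. Statist. Assoc.* 116. Numbering follows arXiv:1903.00434.
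- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.
- Berti, P., Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2023). New perspectives on knockoffs construction. *J. Statist. Plann. Inference* 223.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high-dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
- Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
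- Gimenez, J. R., Ghorbani, A. and Zou, J. (2019). Knockoffs for the mass. *AISTATS*.
- Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
- Martens, J. and Sutskever, I. (2010). Parallelizable sampling of Markov random fields. *AISTATS*.
- Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50.

## A Section 3 proofs

### A.1 Proof of Theorem 1

By Lemma 4 of Bates et al., each $j$ has a set $N_j\subseteq\{j+1,\dots,p\}$ with $|N_j|\le w$ such that the law of step $j$, given $X$ and the earlier steps, depends on $X_{(j+1):p}$ only through $X_{N_j}$.

Fix $k$. Let $x^k$ be $x$ with coordinate $k$ flipped, and put $c_k=\sum_x\min\{\pi(x),\pi(x^k)\}$. Every valid knockoff satisfies
$$\mathbb P(X=x,k\in D)=\mathbb P(X=x^k,k\in D)\le\min\{\pi(x),\pi(x^k)\}.$$
Hence $\mathrm{OPT}\le\sum_kc_k$.

Now consider Metro. Let $\omega=D\cap\{1,\dots,k-1\}$, and let $P_x$ denote probability given $X=x$. The acceptance rule gives
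$$\mathbb P(k\in D)=\gamma\sum_{x,\omega}\min\{\pi(x)P_x(\omega),\ \pi(x^k)P_{x^k}(\omega)\}. \tag{7}$$

Let $\mathcal E_k$ be the event that $k\in N_j$ for some $j\in D$. Suppose $\pi(x)$ and $\pi(x^k)$ are positive, and run the first $k-1$ steps from both inputs with the same uniform random numbers. If the decisions ever differ, they first do so at a step $j$ with $k\in N_j$, and one of the two runs flips there. Therefore
$$\sum_\omega\min\{P_x(\omega),P_{x^k}(\omega)\}\ge1-P_x(\mathcal E_k)-P_{x^k}(\mathcal E_k).$$
With (7), this gives $\mathbb P(k\in D)/\gamma\ge c_k-2\,\mathbb P(\mathcal E_k)$. Since $\sum_k\mathbf 1_{\mathcal E_k}\le w|D|$, summing over $k$ yields
$$\mathbb E|D|/\gamma\ge\mathrm{OPT}-2w\,\mathbb E|D|.$$

If $\mathbb EX=0$ and $\gamma=1/2$, then $\mathrm{cor}(X_j,\tilde X_j)=1-2\,\mathbb P(j\in D)\ge0$. So (1) is an equality for Metro, while $1-\mathrm{MAC}^*\le2\,\mathrm{OPT}/p$. ∎

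### A.2 Proof of Theorem 2

**Hitting sets.** Let $d=\lceil2\log_2p\rceil+4$. We claim that every cube $\{\pm1\}^k$ with $k\le p$ has a subset of density at most $1/p$ that meets both parity classes of every $d$-dimensional subcube.

Include each point independently with probability $1/(2p)$. The density exceeds $1/p$ with probability at most $1/2$. Some parity class of some subcube is missed with probability at most
$$2\cdot3^p\exp\{-2^{d-1}/(2p)\}\le2\cdot3^pe^{-4p}<1/2.$$
This proves the claim.

**The distribution.** On the uniform distribution, by (L), the sampler flips the coordinates independently with some probabilities $q_1,\dots,q_p$. Split $\{1,\dots,p-3\}$ into at most $\lceil1/\epsilon\rceil$ intervals of length at most $\lceil\epsilon p\rceil$. If $\sum q_j<4d$ on every interval, the uniform distribution proves the theorem.

Otherwise take the first interval with $\sum q_j\ge4d$, and let $L$ be its shortest initial segment with this property. Put $m=\max L$ and $R=\{m+1,\dots,p-3\}$. Then
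$$\sum_{j\le m}q_j\le4d\lceil1/\epsilon\rceil+1.$$
Choose hitting sets $\mathcal A\subseteq\{\pm1\}^L$ and $\mathcal A'\subseteq\{\pm1\}^R$, and define
$$\pi(x)=2^{-p}\Big(1+\mathbf 1\{x_L\in\mathcal A\}\,\mathbf 1\{x_R\in\mathcal A'\}\prod_{j=1}^px_j\Big).$$
Summing over any one of the last three coordinates removes the second term. So $\pi$ is a mass function under which $X_{1:(p-3)}$, and every pair of coordinates, is uniform. It differs from uniform on a set of density at most $p^{-2}$. This proves claim 1. It also shows that the sampler uses the same kernels for $\pi$ as for the uniform distribution.

**Good knockoffs.** If $X_L\in\mathcal A$, set $\tilde X=X$. Otherwise keep $X_L$ and redraw all other coordinates uniformly. This is valid, because given $X_L\notin\mathcal A$ those coordinates are independent and uniform. The correlations equal one on $L$ and are at most $1/p$ elsewhere, which proves claim 2.

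**The local sampler.** Suppose $D$ contains at least $d$ elements of each of $L$ and $R$. Then the box has a vertex with $x_L\in\mathcal A$, $x_R\in\mathcal A'$ and $\prod_jx_j=-1$. This vertex has mass zero, so by Lemma 1 the event has probability zero.

With probability at least $1-1/p$ we have $X_R\notin\mathcal A'$. In that case $X_{1:m}$ is uniform given $X_{(m+1):p}$, so by (L) the first $m$ flips are independent with probabilities $q_j$. By Chernoff's bound, $|D\cap L|\ge d$ except with probability $e^{-9d/8}\le1/p$, and then $|D\cap R|<d$. Each of the two exceptional events contributes at most one to $\mathbb E|D|$. Hence
$$\mathbb E|D|\le(4d\lceil1/\epsilon\rceil+1)+d+3+2. \qquad ∎$$

## B Section 4 proofs

### B.1 Proof of Proposition 1

Write $Y=A^{1/2}X+G$ with $G\sim N(0,I)$, and $Z=A^{1/2}Y$. The joint density of $(X,Y)$ is proportional to $\exp(z^\top x-\|y\|^2/2)$. Given $Y$, the spins are therefore independent with laws $\rho_{Z_j}$, and each takes an independent reversible step. This proves validity and gives
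$$\mathbb P(j\in D)=\gamma_j\,\mathbb E(1-\tanh|Z_j|).$$

For $\gamma_j=1/2$, the $j$th correlation is $\mathbb E\tanh|Z_j|$. The first bound follows from Jensen's inequality and $\mathbb E\|Z\|^2\le p(\lambda^2+\lambda)$.

The density of $Y$ is proportional to $e^{-\|y\|^2/2}\prod_j\cosh z_j$. It is even, and the Hessian of its negative logarithm is at least $(1-\lambda)I$. For $\lambda<1$, the inequality of Brascamp and Lieb (1976) gives $\mathrm{Cov}(Y)\preceq I/(1-\lambda)$. So $\mathbb EZ_j^2\le A_{jj}/(1-\lambda)\le1/4$, and $\mathbb E(1-\tanh|Z_j|)\ge1/2$. Some $\gamma_j\le1$ therefore makes $\mathbb P(j\in D)=1/2$. ∎

### B.2 Proof of Lemma 2

Expectations include the randomness of $J$, and constants may depend on $\beta$. The fourth moments of $X_k$, $\tilde X_k$ and $\Delta_k$ are uniformly bounded. By (1), we may pass to a subsequence on which $\mathbb E\|\Delta\|^2/p$ is bounded below.

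For $j\le m\le\log p$, put
$$h_j=\sum_{k>m}J_{jk}X_k,\qquad u_j=\sum_{k>m}J_{jk}M_k,\qquad \tau^2=\frac{\beta^2}p\sum_{k>m}\Delta_k^2.$$
The law of $(J,X)$ is invariant under relabeling coordinates, so $\mathbb E(JX)_j^2=\mathbb E\|JX\|^2/p=O(1)$. Since $u_j=\mathbb E(h_j\mid J,B)$, we get $\mathbb Eu_j^2\le\mathbb Eh_j^2=O(1)$. Fix $\theta\in\mathbb R$ and a continuous $g:\mathbb R^2\to\mathbb C$ with $|g|\le1$.

**Step 1: the early pairs follow $Q_{h_j}$.** Fix $m$. Given $J$ and $X_{(m+1):p}$, the law of $X_{1:m}$ is proportional to
$$\exp(x^\top J_{1:m,1:m}\,x/2)\prod_{j\le m}\rho_{h_j}(dx_j).$$
As $p\to\infty$, along any convergent sequence of field vectors, this converges in total variation to the product of the limiting $\rho_{h_j}$.

The convergence passes through the steps of the sampler, by induction. Suppose the joint law of $X_{1:m}$ and the first $j-1$ steps converges to its counterpart for the product law. In that limit $X_j\sim\rho_{h_j}$ is independent of everything else, by (L). So $\pi_j\to\rho_{h_j}$ in total variation, in probability. Continuity of the sampler then gives convergence after step $j$.

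It follows that the conditional law of $B_{1:m}$ is within $o(1)$ in total variation of $\bigotimes_jQ_{h_j}$, uniformly over compact sets of fields. The fields are tight, so
$$\limsup_{p\to\infty}\ \mathbb E\Big|\frac1m\sum_{j\le m}\big(g(B_j)-Q_{h_j}g\big)e^{i\theta h_j}\Big|^2\le\frac4m. \tag{8}$$

**Step 2: the fields are Gaussian given the box.** Condition on $(J,B)$. By Lemma 1,
$$h_j-u_j=\sum_{k>m}J_{jk}\Delta_k\varepsilon_k$$
with independent fair signs $\varepsilon_k$. The covariance matrix of these $m$ sums is $V=\sum_{k>m}\Delta_k^2v_kv_k^\top$, where $v_k=J_{1:m,k}$. Its diagonal entries equal $\tau^2$.

We have $\sum_l(v_k^\top v_l)^2\le\|J\|^2\|v_k\|^2\le9\beta^4m/p$. Using $2\Delta_k^2\Delta_l^2\le\Delta_k^4+\Delta_l^4$, we obtain
$$\|V\|_F^2=\sum_{k,l>m}\Delta_k^2\Delta_l^2(v_k^\top v_l)^2\le\frac{9\beta^4m}p\sum_k\Delta_k^4.$$
Hence $\mathbb E\,m^{-2}\sum_{j,j'}|V_{jj'}|=O(m^{-1/2})$.

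Apply $|\cos x-e^{-x^2/2}|\le x^4$ to each factor of the conditional characteristic functions. Up to errors $O_\theta(p^{-2}\sum_k\Delta_k^4)$, the variables $e^{i\theta(h_j-u_j)}$ have conditional means $e^{-\theta^2\tau^2/2}$ and conditional covariances
$$e^{-\theta^2(\tau^2-V_{jj'})}-e^{-\theta^2\tau^2}.$$
This last expression is at most $\theta^2|V_{jj'}|$ in absolute value. Therefore
$$\mathbb E\Big|\frac1m\sum_{j\le m}g(B_j)\big(e^{i\theta h_j}-e^{i\theta u_j-\theta^2\tau^2/2}\big)\Big|^2=O_\theta(m^{-1/2}+p^{-1}). \tag{9}$$

**Step 3: passing to a limit.** Let $m=m(p)\to\infty$ slowly enough that the expectations in (8) and (9) tend to zero for all rational $\theta$ and all $g(b)=e^{i\zeta^\top b}$ with $\zeta\in\mathbb Q^2$. Define
$$\Lambda=\frac1m\sum_{j\le m}\delta_{(B_j,h_j)},\qquad \Lambda'=\frac1m\sum_{j\le m}\delta_{(B_j,u_j)}.$$
The moment bounds make $(\Lambda,\Lambda',\tau)$ tight, so it converges in law along a further subsequence. By the Paley–Zygmund inequality, the limit has $\tau>0$ with positive probability.

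The averages in (8) and (9) are continuous functions of $(\Lambda,\Lambda',\tau)$, because $h\mapsto Q_hg$ is bounded and continuous. In the limit they all vanish almost surely. Fix a realization of the limit on which they vanish and $\sigma:=\tau>0$, and let $(B_0,U)\sim\Lambda'$. By uniqueness of Fourier transforms, (9) says that $\Lambda$ is the law of $(B_0,U+\sigma G)$. Likewise, (8) says that under $\Lambda$ the pair has conditional law $Q_h$ given the field $h$.

**Step 4: the field distribution for SK with $\beta<1$.** It suffices to show that the empirical law of $h_1,\dots,h_m$ converges in probability to the stated law. For this we may drop the conditioning on $\|J\|$.

Let $\mathcal Z=\sum_xe^{x^\top Jx/2}$. Aizenman, Lebowitz and Ruelle (1987) prove that, for $\beta<1$, $\log(\mathcal Z/\mathbb E\mathcal Z)$ converges in distribution to a normal variable. Define the *planted* law of $(J,X)$ by replacing the normalizer $\mathcal Z$ with $\mathbb E\mathcal Z$. The true law has density $\mathbb E\mathcal Z/\mathcal Z$ with respect to the planted law, and this density is tight under the true law. So events of vanishing planted probability have vanishing true probability.

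Under the planted law, $X$ is uniform. The variables $J_{jk}X_jX_k$, $j<k$, are i.i.d. and independent of $X$, with mean $(\beta/\sqrt p)\tanh(\beta/\sqrt p)$. Thus $h_1,\dots,h_m$ are i.i.d., and their law converges to the equal mixture of $N(\beta^2,\beta^2)$ and $N(-\beta^2,\beta^2)$. This mixture has density $e^{-\beta^2/2}\cosh(h)\varphi_\beta(h)$, and the law of large numbers completes the proof. ∎

### B.3 Proofs of Theorem 3 and Proposition 2

We first check that the samplers are continuous. This is immediate for a continuous rule $a$. For MTM, suppose the target densities converge in $L^1$ to that of $\rho_h$. Along a subsequence they converge almost everywhere. The selection and acceptance probabilities at $x$ are continuous functions of the density at finitely many translates of $x$, where the limit is positive. So they converge for almost every $x$, and dominated convergence gives continuity.

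Now suppose the MAC does not tend to one in probability, and apply Lemma 2. The convolution of a finite measure with $\varphi_\sigma$ extends to an entire function. In particular, $H$ has a positive analytic density $\mu$.

**Spins.** Under $Q_h$, a flip has probability $a(h)/\cosh h$, and staying at $\pm1$ has probability $(e^{\pm h}-a(h))/(2\cosh h)$. By Lemma 2, each of these three functions, multiplied by $\mu(h)$, is the convolution of a finite positive measure with $\varphi_\sigma$.

In particular, $a$ is real analytic. The rule $\gamma e^{-|h|}$ is not, which proves (a).

If $\beta<1$, then $\mu(h)\propto\cosh(h)\varphi_\beta(h)$, so $a$ extends to an entire function. The rule $1/(2\cosh h)$ has a pole at $i\pi/2$, which proves (b).

For Proposition 2, we may assume $\sigma<\beta$ by absorbing part of the Gaussian into $U$. Put $1/c=\sigma^{-2}-\beta^{-2}$. As a function of $h$, the ratio $\varphi_\sigma(h-u)/\varphi_\beta(h)$ is a positive multiple of a translate of $\varphi_{\sqrt c}$. So there are positive measures $\nu,\nu_+,\nu_-$ with
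$$a=\nu*\varphi_{\sqrt c},\qquad e^{\pm h}-a=\nu_\pm*\varphi_{\sqrt c}.$$
By uniqueness of two-sided Laplace transforms, $\nu+\nu_\pm=e^{\pm u-c/2}\,du$. Hence $\nu=e^{-c/2}a_0(u)\,du$ with $0\le a_0(u)\le e^{-|u|}$, which is (3).

**Gaussian covariates.** Here $\rho_h=N(h,1)$. Consider pairs $b=(x,x')$ with $x'-x\in\{t,\dots,\ell t\}$. With respect to Lebesgue measure in $x$ and counting measure in $x'-x$, the law $Q_h$ has the positive density
$$f(b,h)=\frac{2\gamma\,\varphi_1(x-h)\,\varphi_1(x'-h)}{\max\{\Psi_h(x),\Psi_h(x')\}},\qquad \Psi_h(x)=\sum_{1\le|k|\le\ell}\varphi_1(x+kt-h).$$
The conditional density of $H$ given $B_0=b$ is proportional to $f(b,h)\mu(h)$, and it is also a Gaussian convolution. So for almost every such $b$, the function $h\mapsto\max\{\Psi_h(x),\Psi_h(x')\}$ is analytic.

For very negative $h$ this maximum equals $\Psi_h(x)$, so by the identity theorem it does so for all $h$. But $\Psi_h(x')>\Psi_h(x)$ for large positive $h$. This contradiction proves (c). ∎

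## C Section 5 proofs

### C.1 Proof of Lemma 3

Normalize $r$ to be a mass function, and let $F_m(y)=\min_zr(z,y)$, where $z$ has length $m$. We claim that
$$\mathbb P(X=(z,y),\ T>m)=F_m(y)\quad\text{for every }z.$$
This holds for $m=0$. If it holds for $m-1$, then after $m-1$ acceptances the target is proportional to $F_{m-1}(\cdot,y)$. The mass accepted from either of its two values is their minimum, which is $F_m(y)$. This proves the claim, and hence (4).

A first rejection at $T$ requires
$$F_{T-1}(X_T,y)>F_{T-1}(X_T^*,y)$$
at $y=X_{(T+1):p}$. The variables $T$, $X_T$ and $X_T^*$ are functions of the box. By Lemma 1, the inequality therefore holds for the last $p-T$ coordinates $y$ of every vertex.

For any such $y$, let $z$ attain the minimum on the right. Then $r(z,X_T,y)>r(z,X_T^*,y)$, that is,
$$(X_T-X_T^*)\,(K\bar x)_T>0,\qquad \bar x=\big(z,\tfrac12(X_T+X_T^*),y\big).$$
Choose $y_k=M_k\pm\Delta_k$ so that $(X_T-X_T^*)K_{Tk}(y_k-M_k)\le0$ for all $k>T$. We have $|\bar x_k-M_k|=\Delta_k$ for $k\ne T$, and $|\bar x_T-M_T|=\delta_T$. Expanding $K\bar x$ around $KM$ gives (5). ∎

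### C.2 Proof of Corollary 1

Apply Lemma 3 with $K=-\beta\mathbf 1\mathbf 1^\top/p$, and let $S_m=\sum_{j\le m}X_j$. By Jensen's inequality, $\pi(x)\le e^{\beta/2}2^{-p}$, so $S_m=O_P(\sqrt m)$. By (4),
$$-\frac{2p}\beta\log\mathbb P(T>m\mid X)=(|S_p-S_m|+m)^2-S_p^2.$$
The right side lies between $m^2-S_m^2$ and $4m(|S_p|+m)$. Taking $m$ to be a large or a small multiple of $\sqrt p$ shows that $T/\sqrt p$ and its reciprocal are bounded in probability.

The first $T-1$ spins are flipped, and (5) bounds the number of later flips. Thus
$$T-1\le|D|\le2T+\Big|\sum_kM_k\Big|.$$
The last sum is $O_P(\sqrt p)$, because $X$ and $\tilde X$ have the same law. ∎

### C.3 Proof of Theorem 4

Put $\kappa=\sqrt{p/n}$, $W=\hat\Sigma-I$ and $K=\hat\Sigma^{-1}-I$. The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001). So with probability tending to one,
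$$\|W\|\le3\kappa,\qquad\|K\|\le4\kappa,\qquad\|K+W\|=O(\kappa^2).$$
We work on this event.

The mean matrix in (6) has operator norm $O(\kappa)$, and the covariance is within $O(\kappa)$ of $I$. Hence $X^*=G+o_P(\sqrt p)$ in Euclidean norm, where $G$ is standard normal and independent of $(X,\hat\Sigma)$. The Kullback–Leibler divergence of the law of $(X,X^*)$ from that of $(X,G)$ is $O(p\kappa^2)=O(p^2/n)$, which justifies the remark after the theorem.

**Reduction to Lemma 3.** The proposals do not depend on the decisions, so they may all be drawn first. The density of $(X,X^*)$ is proportional to $r(x)\psi(x,x^*)$, where $r(x)=\exp(x^\top Kx/2)$ and $\psi$ is the swap-invariant Gaussian knockoff density for $\hat\Sigma$. Given the unordered pairs $\{X_j,X_j^*\}$, the mass of $X$ is therefore proportional to $r$.

The acceptance ratio at step $j$ compares the joint density of $X$, $X^*_{1:j}$ and the earlier decisions, after and before swapping $X_j$ with $X_j^*$. The marginal of $\psi$ cancels from this ratio. By induction, given the unordered pairs, the sampler is the one in Lemma 3.

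**The case $n/p^3\to\infty$.** Here $p\kappa\to0$. By (4),
$$\mathbb P(T=\infty\mid X,X^*,\hat\Sigma)\ge\exp\{-4\kappa(\|X\|^2+\|X^*\|^2)\}\to1$$
in probability. So $\|\tilde X-G\|^2/p\to0$ in probability, and also in mean, since fourth moments are bounded. As $G$ is independent of $X$, the Cauchy–Schwarz inequality gives $\mathrm{MAC}\to0$.

**The case $n/p^3\to0$: an early rejection occurs.** Here $p\kappa\to\infty$. Fix $\epsilon\in(0,1)$.

Let $v=X/\|X\|$. Condition on $X$ and on the projections of the $n$ draws onto $v$. The part of $Wv$ orthogonal to $v$ is then spherical Gaussian with variance $v^\top\hat\Sigma v/n$, and $v^\top Wv=O_P(n^{-1/2})$. Consequently
$$-KX/\kappa=G'+o_P(\sqrt p)$$
in Euclidean norm, where $X$, $G$ and $G'$ are independent standard normal vectors.

Put $e_j=X_j^*-X_j$. By the law of large numbers, there is a universal $c>0$ such that, with probability tending to one, at least $c\epsilon p$ indices $j\le\epsilon p$ satisfy
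$$\tfrac18\le e_j\le\tfrac14,\qquad (KX)_j\le-\kappa.$$
Replacing $X_j$ by $X_j^*$ at these indices changes $\log r$ by at most
$$\sum_j(-\kappa e_j+2\kappa e_j^2)\le-c\epsilon p\kappa/16\to-\infty.$$
By (4), $\mathbb P(T\le\epsilon p)\to1$.

**The rejection freezes the later coordinates.** Given $\hat\Sigma$, both $X$ and $\tilde X$ are standard normal. So with probability tending to one,
$$\sum_{k\le\epsilon p}\Delta_k^2\le2\epsilon p,\qquad \|\Delta\|^2\le2p.$$
Gaussian tail bounds also give $\|KM\|_\infty+\max_j|K_{jj}|\delta_j=O_P(\kappa\sqrt{\log p})$.

Apply Cauchy–Schwarz to the first term on the right of (5). On the left, replace $K$ by $-W$, at a cost of $O(\kappa^2\sqrt p)$. With probability tending to one, this gives
$$\sum_{k>T}|W_{Tk}|\Delta_k\le7\kappa\sqrt{\epsilon p}=7p\sqrt{\epsilon/n}. \tag{10}$$

Let $\eta=\epsilon^{1/4}$. Given the $j$th coordinates of the $n$ draws, the entries $W_{jk}$, $k\ne j$, are i.i.d. $N(0,\hat\Sigma_{jj}/n)$. When $\hat\Sigma_{jj}\ge0.8$, each has absolute value below $\eta/\sqrt n$ with probability at most $0.9\eta$. By Hoeffding's inequality and a union bound, with probability tending to one every row has at most $\eta p$ such small entries. In particular this holds for row $T$.

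By (10), the indices $k>T$ whose entries are not small contribute at most $7\eta p$ to $\sum_k\Delta_k$. There are at most $2\eta p$ other indices, and by Cauchy–Schwarz they contribute at most $2\sqrt\eta\,p$. Since $\epsilon$ is arbitrary, $p^{-1}\sum_k\Delta_k\to0$ in probability. The fourth moments of the $\Delta_k$ are bounded, so $\mathbb E\|\Delta\|^2/p\to0$. By (1), $\mathrm{MAC}\to1$ in probability. ∎
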